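# Top-$k$ Values of Smooth d-DNNF Circuits in Time Near-Linear in $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$ best distinct values reached by the models of a smooth d-DNNF circuit $C$, when literal values are aggregated in an almost strictly monotone, totally ordered semigroup. Bourhis et al. compute them in time $O(|C|k^2\log k)$, and published convolution algorithms lower this to $\tilde O(|C|k^{4/3})$ for the addition of numbers. We give a Monte Carlo algorithm running in time $\tilde O(|C|k)$ for every such semigroup, with unit-cost aggregation and comparison. For integer addition the algorithm can be made deterministic, and the bound is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis. For integer addition we also count the models of each top-$k$ value, in time linear in $k$ and polynomial in the input size. In contrast, we prove unconditionally that a DNNF circuit representing these models may need size $\Omega(k^2)$, even when $|C|\le k^{\varepsilon}$ for any fixed $\varepsilon>0$.

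## 1 Introduction

Compiling constraints into a d-DNNF circuit (Darwiche 2001) makes it possible to optimize over their solutions efficiently, for many users with different preferences. Bourhis et al. (2022) consider three tasks that go beyond finding one optimum. They find $k$ best *models* in time $O(|C|k\log k)$. Assuming almost strict monotony, they also find the $k$ best distinct *values* in time $O(|C|k^2\log k)$, and *transform* $C$ into a circuit of size $O(|C|k^2)$ that keeps exactly the models having these values.

The first task has since been studied as a ranked enumeration problem (Amarilli et al. 2024). Enumerating models does not solve the other two, because one value may be shared by exponentially many models. This leaves the question of whether their quadratic dependence on $k$ is necessary.

The difficulty lies at the $\wedge$ nodes, where a bottom-up algorithm must find the $k$ best distinct elements of a sumset $A+B$. This is the top-$k$ convolution problem. Bringmann and Nakos (2020) solve it for integers in time $\tilde O(k^{4/3})$, ask for near-linear time, and show that their rectangle-covering method cannot achieve it. Fischer (2025) obtains the same exponent for reals. The resulting bound $\tilde O(|C|k^{4/3})$ is the best we know to follow from published work.

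We determine the exponent of $k$ for both tasks, on smooth circuits.

- **Values.** Over every almost strictly monotone semigroup, the top-$k$ values can be computed in Monte Carlo time $\tilde O(|C|k)$ (Theorem 1). Under the Strong Exponential Time Hypothesis (SETH), no polynomial improvement is possible (Proposition 1).
- **Transformation.** The factor $k^2$ is necessary, already over $(\mathbb N,+,<)$. Its exponent cannot be lowered even at the price of an arbitrary polynomial in $|C|$ (Theorem 3).

One proposed use of the transformation is to count the models having each top-$k$ value. For integer addition we do this in time linear in $k$, with additional polynomial factors in the input size (Theorem 2).

Our algorithm avoids top-$k$ convolution altogether. At each $\wedge$ node, a model incurs some loss in each child, measured from the optimum of that child. We follow the child with the larger loss, and add the value of the other child to the accumulated context. The loss being added then fits *twice* into the remaining budget. Sums with this much room can be computed in near-linear time.

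The two passes of the algorithm follow the inside–outside pattern (Baker 1979; Darwiche 2003). Losses are the sidetrack costs of Eppstein (1998), and descending into the heavier child is familiar from depth reduction (Valiant et al. 1983). Bringmann and Nakos (2020, Theorem 2.13) already observed that sumsets become cheaper when a threshold may be overshot. What we add is a way to obtain the necessary room from the circuit itself, so that the answer is exact and the cost depends on $k$ alone at each node.

Section 2 fixes the setting. Section 3 presents the algorithm, and Section 4 supplies a subroutine needed for abstract semigroups. Sections 5 and 6 treat counting and transformation. Sections 7 and 8 discuss the assumptions and conclude.

## 2 Preliminaries

**d-DNNF circuits.** A DNNF circuit is a rooted acyclic graph with literals at its leaves and internal nodes labelled $\wedge$ or $\vee$, in which the children of each $\wedge$ node mention disjoint sets of variables. It is a d-DNNF circuit if the children of each $\vee$ node have no common model. It is *smooth* if the children of each $\vee$ node mention the same variables. Its size $|C|$ counts nodes and arcs.

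As in Bourhis et al. (2022), input circuits are binary, smooth and free of constants, and they mention every variable of the ground set $X$. A *proof tree* is obtained by descending from the root into one child of each $\vee$ node and both children of each $\wedge$ node. In a smooth d-DNNF circuit, proof trees correspond bijectively to models.

Let $C_1,\dots,C_t$ be smooth d-DNNF circuits on disjoint variables, none satisfied by the all-false assignment. Their *selection* is the disjunction over $i$ of "$C_i$ holds and all variables of the other circuits are false". Sharing prefix and suffix conjunctions of negative literals gives it a smooth d-DNNF circuit of size $O(\sum_i|C_i|)$.

**Top-$k$ problems.** Let $(K,\otimes,<)$ be a totally ordered commutative semigroup. It is *strictly monotone* if $p<q$ implies $p\otimes r<q\otimes r$. It is *almost strictly monotone* if it is strictly monotone, or is obtained from a strictly monotone semigroup by adjoining a least, absorptive element.

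A value function $\nu$ maps literals to $K$, and the value of a model is the $\otimes$-product of the values of its literals. The problem $\mathrm{TopVal}_k(\nu,C)$ asks for the $k$ largest distinct values of models, or all of them if there are fewer. The problem $\mathrm{TopTra}_k(\nu,C)$ asks for a circuit whose models are the models of $C$ having one of these values.

We work on a word RAM in which $\otimes$ and $<$ take unit time and are the only operations on $K$. The notation $\tilde O$ hides polylogarithmic factors in $|C|$, $k$ and the inverse error probability $1/\delta$.

**Additive notation.** An absorptive element is the value of a model exactly when it is the value of some leaf. We record this fact, replace these leaves by false, and simplify. The remaining semigroup is cancellative, so it embeds in its ordered group $\Gamma$ of formal differences. This group is torsion-free, and its operations take constant time.

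In Sections 3–5 we write $\Gamma$ additively and **reverse its order**, so that the best values are the smallest. Each output value is formed by adding literal values, and is therefore available as an element of $K$.

For a finite set $Z\subseteq\Gamma$, let $\mathrm{first}(Z)$ consist of its $k$ smallest elements, or all of them if there are fewer. Call $u$ *admissible for $Z$* if at most $k$ elements of $Z$ are $\le u$. In that case $u$ is admissible for every $Z'\subseteq Z$, and $\mathrm{first}(Z')$ contains every element of $Z'$ that is $\le u$.

**Known results.** We use the following.

- **(R1)** The convolution of nonnegative integer vectors of length $L$ can be computed deterministically in time $t\cdot\mathrm{polylog}(L\Delta)$, where the result has $t$ nonzero entries, each at most $\Delta$ (Bringmann, Fischer, and Nakos 2022, Theorem 1).
- **(R2)** For $|A|,|B|\le k$, the element of any given rank in the *multiset* $A+B$ can be selected in time $O(k\log k)$ using additions and comparisons (Johnson and Mizoguchi 1978).
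- **(R3)** For an $r\times r$ matrix over $\mathbb F_p$, one can draw a vector within statistical distance $r^{O(1)}/p$ of the uniform distribution on its kernel, using $O(r)$ matrix–vector products and $\tilde O(r^2)$ further field operations (Wiedemann 1986; Kaltofen and Saunders 1991).
- **(R4)** Under SETH, for all $\gamma,\varepsilon>0$ there is a $c$ such that the following cannot be done in time $O(t^{1+\gamma-\varepsilon})$: given $t$ Subset Sum instances, each with target $O(t^\gamma)$ and at most $c\log t$ items, decide whether one is solvable (Abboud et al. 2019).

## 3 Computing Top-$k$ Values

**Theorem 1.** *Let $(K,\otimes,<)$ be an almost strictly monotone, totally ordered semigroup, and let $C$ be a smooth d-DNNF circuit. Then $\mathrm{TopVal}_k(\nu,C)$ can be solved in time $\tilde O(|C|k)$, with error probability at most $\delta$. Over $(\mathbb Z,+,<)$, with literal values of magnitude at most $M$, it can be solved deterministically in time $|C|k\cdot\mathrm{polylog}(|C|kM)$.*

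The algorithm uses the following substitute for top-$k$ convolution.

**Definition 1.** Let $Y,B\subseteq\Gamma$ be nonempty sets of at most $k$ elements. A *relaxed sum* $\mathrm{relax}(Y,B)$ is any subset of $Y+B$, of size at most $k$, with the following property. For every $u$ admissible for $Y+B$, it contains $y+b$ whenever $y\in Y$, $b\in B$ and
$$y+2b-\min B\le u.$$

Taking $u=\min Y+\min B$ shows that a relaxed sum always contains $\min(Y+B)$.

**An algorithm for the top-$k$ values problem.**

1. Compute a set $\mathrm{In}(N)$ at each node, bottom-up.
   - At a leaf labelled $\ell$, it is $\{\nu(\ell)\}$.
   - At a $\vee$ node with children $N_0,N_1$, it is $\mathrm{first}(\mathrm{In}(N_0)\cup\mathrm{In}(N_1))$.
   - At a $\wedge$ node, it is $\mathrm{relax}(\mathrm{In}(N_0),\mathrm{In}(N_1))$.
2. Compute a set $\mathrm{Out}(N)$ at each node, top-down, starting with $\{0\}$ at the root.
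   - A $\vee$ node $N$ sends $\mathrm{Out}(N)$ to both children.
   - A $\wedge$ node $N$ sends $\mathrm{relax}(\mathrm{Out}(N),\mathrm{In}(N_{1-i}))$ to its child $N_i$, for $i=0,1$.
   - Each node other than the root applies $\mathrm{first}$ to the union of the sets it receives.
3. Return $\mathrm{first}$ of the union of the sets $\mathrm{Out}(N)+\mathrm{In}(N)$ over all leaves $N$.

**Correctness.** Let $V(N)$ be the set of values of the models of node $N$, and let $V$ be this set at the root. Let $W(N)$ be the set of all context values of $N$. Formally, $W$ is defined by step 2 with $V(\cdot)$ in place of $\mathrm{In}$, full sumsets, and no truncation. By induction,
$$\mathrm{In}(N)\subseteq V(N),\qquad \mathrm{Out}(N)\subseteq W(N),\qquad W(N)+V(N)\subseteq V.$$
Put $m(N)=\min V(N)$ and $w(N)=\min W(N)$. Step 1 preserves minima, so $\min\mathrm{In}(N)=m(N)$.

Let $u=\max\mathrm{first}(V)$. This value is used only in the analysis. Since translations are injective, the last inclusion shows that
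$$u-w(N)\text{ is admissible for }V(N),\qquad u-m(N)\text{ is admissible for }W(N).\tag{1}$$
Call $v\in V(N)$ *light at $N$* if $w(N)+2v-m(N)\le u$.

**Lemma 1.** *Every value that is light at $N$ belongs to $\mathrm{In}(N)$.*

*Proof.* We argue bottom-up. The claim is clear at leaves.

Let $N$ be a $\vee$ node, and let $v\in V(N_i)$ be light at $N$. Since $w(N_i)\le w(N)$ and $m(N_i)\ge m(N)$, it is light at $N_i$, and so belongs to $\mathrm{In}(N_i)$. Moreover $v\le 2v-m(N)\le u-w(N)$, so it survives truncation by (1).

Let $N$ be a $\wedge$ node, and let $v=v_0+v_1$ be light at $N$, with $v_i\in V(N_i)$. This means that
$$w(N)+\bigl(2v_0-m(N_0)\bigr)+\bigl(2v_1-m(N_1)\bigr)\le u.$$
We have $2v_i-m(N_i)\ge v_i\ge m(N_i)$ and $w(N_i)\le w(N)+m(N_{1-i})$. Hence each $v_i$ is light at $N_i$, and belongs to $\mathrm{In}(N_i)$. The same inequality gives $v_0+2v_1-m(N_1)\le u-w(N)$. By (1) and Definition 1, $v\in\mathrm{In}(N)$. ∎

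Now fix $x\in\mathrm{first}(V)$, so that $x\le u$. We descend to a leaf, maintaining a decomposition
$$x=y+v,\qquad y\in\mathrm{Out}(N),\quad v\in V(N).$$
At the root, take $y=0$.

At a $\vee$ node, choose a child with $v\in V(N_i)$. Then $y\le u-m(N_i)$, so $y\in\mathrm{Out}(N_i)$ by (1).

At a $\wedge$ node, write $v=v_0+v_1$ with $v_i\in V(N_i)$. Step 2 is symmetric in the children, so we may assume $v_1-m(N_1)\le v_0-m(N_0)$. Then
$$y+m(N_0)+2v_1-m(N_1)\;\le\; y+v_0+v_1\;\le\; u.\tag{2}$$
Since $w(N_1)\le y+m(N_0)$, inequality (2) shows that $v_1$ is light at $N_1$. Thus $v_1\in\mathrm{In}(N_1)$. By (1), the threshold $u-m(N_0)$ is admissible for $\mathrm{Out}(N)+\mathrm{In}(N_1)\subseteq W(N_0)$. By (2) and Definition 1, the sum $y+v_1$ is therefore sent to $N_0$. It is at most $u-m(N_0)$, so it survives truncation. We continue at $N_0$ with $x=(y+v_1)+v_0$.

Consequently, the union in step 3 contains $\mathrm{first}(V)$. It is also contained in $V$, so the output is correct.

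**Complexity.** Relaxed sums reduce to ordinary sumsets, for which we use the following routine.

**Lemma 2.** *Given nonempty $A,B\subseteq\Gamma$ of size at most $k$, one can in time $\tilde O(k)$ either compute $A+B$, with a pair of summands for each element, or report that $|A+B|>k$. The error probability is at most $\delta$.*

The proof is in Section 4. By successively doubling the bound, we may take the time to be $\tilde O(\min\{|A+B|,k\})$. For integers no summands are needed, and we can instead translate the sets and run (R1) with a time limit, which is deterministic.

**Lemma 3.** *A relaxed sum can be computed in time $\tilde O(k)$, with error probability at most $\delta$.*

*Proof.* Translate $B$ so that $\min B=0$. We first describe a test for a given threshold $u$. If it succeeds, it returns a subset of $Y+B$ containing every $y+b$ with $y+2b\le u$. It fails only if $u$ is not admissible for $Y+B$.

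Sort the nonnegative slacks $z=u-y$, for $y\in Y$, and group them greedily. The smallest ungrouped slack $t$ becomes the *leader* of all ungrouped slacks with $2z\le3t$. Let $Y_t$ be the corresponding subset of $Y$, and put
$$B_t=\{b\in B:4b\le3t\}.$$
If $y\in Y_t$ and $y+2b\le u$, then $4b\le2z\le3t$. So the sets $Y_t+B_t$ cover all required sums.

Conversely, every $x\in Y_t+B_t$ satisfies
$$t\le4(u-x)\le6t.$$
In particular, $x\le u$. Successive leaders satisfy $2t'>3t$, and $(3/2)^5>6$, so each $x$ arises from at most five leaders. If $u$ is admissible, each sumset therefore has size at most $k$, and
$$\sum_t|Y_t+B_t|\le5k.$$
The test computes these sumsets in turn, and fails as soon as either bound is exceeded. It takes time $\tilde O(k)$.

Let $u_1\le u_2\le\cdots$ list the multiset of all $y+2b$. By (R2), we can access any rank in time $\tilde O(k)$. The test succeeds at $u_1=\min Y$. With $O(\log k)$ tests, binary search finds an index $i$ at which the test succeeds, such that either $i$ is last or the test fails at $u_{i+1}$. This does not require success to be monotone. Return $\mathrm{first}$ of the set computed at $u_i$.

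To check Definition 1, let $u$ be admissible and $y+2b\le u$. If $i$ is not last, then $u_{i+1}$ is not admissible, and so $u<u_{i+1}$. In either case $y+2b\le u_i$. Hence $y+b$ was computed, and it survives truncation because $y+b\le u$. ∎

The algorithm computes three relaxed sums per $\wedge$ node and spends $\tilde O(k)$ further time per arc. Dividing $\delta$ among all calls to Lemma 2 proves Theorem 1.

**Example 1.** Take $C=(p\vee\neg p)\wedge(q\vee\neg q)$, where $p$ costs $1$, $q$ costs $10$, and negative literals cost $0$. For $k=3$ the answer is $\{0,1,10\}$. Definition 1 allows $\mathrm{In}$ at the root to be just $\{0,1\}$. The second pass recovers $10$ by carrying the context value $0$ to the leaf $q$.

**Optimality.** For randomized algorithms, SETH is understood in its randomized form.

**Proposition 1.** *Assume SETH and fix $\gamma,\varepsilon>0$. Over $(\mathbb N,+,<)$, $\mathrm{TopVal}_k$ cannot be solved in time $O((|C|k)^{1-\varepsilon})$ on smooth d-DNNF circuits with $k=|C|^{\gamma+o(1)}$.*

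*Proof.* Take instances as in (R4), with targets $T_i$. Put $T=\max_iT_i$ and discard items larger than $T$. Let $C_i=e_i\wedge\bigwedge_j(x_{ij}\vee\neg x_{ij})$. Give $e_i$ the value $T-T_i$, give $x_{ij}$ the value of the $j$th item of instance $i$, and give negative literals the value $0$.

The selection of the $C_i$ has size $O(t\log t)$. A suitable $k=\Theta(t^\gamma\log t)$ exceeds all its values, so $\mathrm{TopVal}_k$ lists them all. The list contains $T$ exactly when some instance is solvable. ∎

## 4 Computing Sumsets in an Abstract Semigroup

This section proves Lemma 2. Near-linear sumset algorithms are known for integers (Cole and Hariharan 2002), and for reals when multiplication and division are available (Fischer 2025). Here we can only add and compare. We therefore learn enough additive relations to replace the elements by residues modulo a prime, and then apply (R1). Fischer, Polak, and Schmidt (2026) likewise use additive structure to pass from reals to integers, for 3SUM. Our sampling of constraints follows ideas of Clarkson (1995).

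Assume $n=|A|\ge|B|$ and put $\Lambda=2k\log_2(2k)$. Call an event *negligible* if its probability can be made at most $(\delta/2k)^c$, for any fixed $c$, by adjusting polylogarithmic factors.

We describe a trial that takes time $\tilde O(k)$ and returns a wrong answer with negligible probability. It may abort, and it always does so on seeing more than $k$ distinct sums. If $|A+B|\le k$, it aborts with probability at most $1/2$. Running $O(\log(2/\delta))$ trials, and reporting $|A+B|>k$ if all abort, then proves the lemma.

**Graphs of sums.** For $E\subseteq A\times B$, let $H(E)$ be the bipartite graph with $A$ on the left and the sums of the pairs of $E$ on the right. Each $(a,b)\in E$ gives an edge from $a$ to $a+b$, labelled $b$. A pair $(a,b)$ is *closed* for $S\subseteq B$ if the left vertex $a$ is connected to a right vertex $a+b$ in $H(A\times S)$. Otherwise it is *open*.

If $|A+B|\le k$, every sequence $b_1,b_2,\dots$ of distinct elements of $B$ satisfies
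$$\sum_i\bigl|\{a:(a,b_i)\text{ is open for }\{b_1,\dots,b_{i-1}\}\}\bigr|\le\Lambda.\tag{3}$$
To see this, regard sums not yet present as isolated vertices. The open edges of step $i$ form a matching, and each joins two different components. Charge each to its endpoint in the smaller component. A vertex is charged at most once per step, and its component at least doubles during that step. There are at most $2k$ vertices, which gives (3).

We also use the fact that, in a forest of such a graph, fewer than $n$ right vertices have degree at least two. Given $r$ paths in the forest, delete all other right vertices except the endpoints of these paths. This leaves $O(n+r)$ vertices. For any numerical values of the labels, one traversal then evaluates the signed sums along all $r$ paths in time $O(n+r)$.

**Step 1: coordinates.** Scan $B$, maintaining a set $G\subseteq B$, initially empty, and a growing spanning forest of $H(A\times G)$. For each $b$, try polylogarithmically many random elements $a$.

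- If some $(a,b)$ is closed for $G$, record the endpoints $a$ and $a+b$. Let $\lambda_b(x)$ be the signed sum, along the forest path from $a$ to $a+b$, of variables $x_g$ indexed by the edge labels. Left-to-right edges have positive sign.
- Otherwise insert $b$ into $G$ and put $\lambda_b(x)=x_b$.

Barring a negligible event, each inserted element has at least $n/2$ open pairs. If $|A+B|\le k$, then (3) gives $n|G|\le2\Lambda$. We abort as soon as this bound fails. With search trees and union–find, the step takes time $\tilde O(k)$.

Put $d=|G|$. Substituting $x_g=g$ in $\lambda_b$ gives $b$. The absolute values of the coefficients of $\lambda_b$ sum to at most $2n$. All the $\lambda_b$ can be evaluated together in time $O(n)$.

**Step 2: a prime.** Introduce variables $\alpha_a$ for $a\in A$, and put $f_{a,b}=\alpha_a+\lambda_b(x)$. Call the difference $f_{a,b}-f_{a',b'}$ *true* if $a+b=a'+b'$, and *false* otherwise.

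The substitution $\alpha_a=a$, $x_g=g$ annihilates exactly the true differences. As $\Gamma$ is torsion-free, no false difference lies in their rational span. For each of the at most $k^4$ false differences, the resulting increase in rank is certified by a nonzero minor of magnitude at most $(4n+2)^{2n}$. Only $k^{O(1)}$ primes divide these minors.

Choose a random prime $p$ of size a sufficiently large polynomial in $k/\delta$. Barring a negligible event,
$$\text{no false difference lies in the span of the true differences over }\mathbb F_p.\tag{4}$$
From now on, all forms are taken over $\mathbb F_p$.

**Step 3: a sampling procedure.** Let $Z(E)$ be the space of vectors $(\alpha,x)$ satisfying $f_{a,b}=f_{a',b'}$ for all pairs of $E$ that have equal sums. Equivalently, $\alpha$ extends to a *potential* on $H(E)$ that increases by $\lambda_b(x)$ along each edge $(a,b)$. For $|E|=\tilde O(k)$, we show how to sample uniformly from $Z(E)$ in time $\tilde O(k)$, with negligible error.

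Take a spanning forest of $H(E)$. Each remaining edge closes a cycle, whose signed sum is a linear form in $x$. A potential exists exactly when all these cycle forms vanish, and it can then be chosen freely at one vertex per component. So it suffices to sample from the common kernel of the cycle forms.

Maintain a set $Q$ of cycle forms, initially empty. Draw $x$ from its kernel and evaluate all cycle forms at $x$, in time $\tilde O(k)$. Barring a negligible event, those that do not vanish are exactly those outside the span of $Q$. Add $\tilde O(d)$ independent random choices among them to $Q$.

While at least half of them remain outside the span, each choice raises the rank with probability at least $1/2$. The rank is at most $d$, so their number halves, except with negligible probability. After $O(\log(|E|+1))$ repetitions, $Q$ spans all cycle forms. A fresh draw from its kernel gives the sample.

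Throughout, $|Q|=\tilde O(d)$ and $d\le n$. By the remark on forests, the forms in $Q$ can be evaluated in time $\tilde O(n)$. Padding to a square matrix and applying (R3), each draw costs $\tilde O(dn)=\tilde O(k)$.

**Step 4: growing the sumset.** Order $B$ uniformly at random as $b_1,b_2,\dots$. Let $S_t$ consist of its first $t$ elements, with $S_t=B$ for $t\ge|B|$. For $0\le j\le\lceil\log_2|B|\rceil$, independently choose a uniform integer $t_j\in[2^j,2^{j+1})$.

At the start of round $j$, put $S=S_{t_j}$ and $S'=S_{t_{j+1}}$. We maintain the invariant that
$$E\subseteq A\times S,\qquad E\text{ has a pair for each element of }A+S,\qquad Z(E)=Z(A\times S).$$
Initially $E=A\times S_1$. In the round, draw $z\in Z(E)$ and compute
$$R=\{f_{a,b}(z):a\in A,\ b\in S'\}.$$
Add to $E$ one pair for each residue in $R$. Abort if $|R|>97\Lambda$.

The set $R$ is a sumset in $\mathbb F_p$. The corresponding integer sumset is at most twice as large, so (R1) with a time limit handles it in time $\tilde O(k)$. Pairs are recovered by the usual isolation method (Seidel 1995). Subsample the first set at each rate $2^{-i}\ge1/(2k)$, polylogarithmically many times. Convolve the indicator of the second set both with the indicator of the sample and with that indicator weighted by position. Wherever the first result equals $1$, the second identifies a summand. We abort in the negligible event that some residue is missed.

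**Correctness and complexity.** Barring a negligible event, two forms $f_{a,b}$ agree at $z$ only if they agree on all of $Z(E)$. Their difference then lies in the span of the true differences, and is itself true by (4).

Hence every pair of $A\times S'$ has the same sum as some added pair, and their forms agree on the old space $Z(E)$. The new space is contained in the old one, so the invariant holds for $S'$. After the last round, $E$ lists $A+B$. Each of the $O(\log k)$ rounds takes time $\tilde O(k)$.

It remains to bound $|R|$ when $|A+B|\le k$. Let $L(S)$ be the projection of $Z(A\times S)$ on the $x$ coordinates. Define the *price* $\pi(b,S)$ to be $n$ if $L(S\cup\{b\})\ne L(S)$. Otherwise let it be the number of pairs $(a,b)$ open for $S$.

Suppose that $L(S\cup\{b\})=L(S)$, and let $z=(\alpha,x)\in Z(A\times S)$. The same $x$ admits a potential on $H(A\times(S\cup\{b\}))$. On each component of $H(A\times S)$, this potential differs by a constant from the one defined by $z$. So if $(a,b)$ is closed, $f_{a,b}(z)$ equals the potential that $z$ already gives to $a+b$. It follows that
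$$|R|\le k+\sum_{b\in S'\setminus S}\pi(b,S).$$

The spaces $L(S_t)$ form a decreasing chain of dimension at most $d$. Together with (3), this gives
$$\sum_t\pi(b_{t+1},S_t)\le nd+\Lambda\le3\Lambda.$$
Let $e_t$ be the expectation of the $t$th term, with $e_t=0$ for $t\ge|B|$. Given $S_t$, each later element has the same distribution as $b_{t+1}$. Since $t_{j+1}<2^{j+2}$, the expected total price in round $j$ is at most
$$2^{j+2}\cdot2^{-j}\sum_{2^j\le t<2^{j+1}}e_t.$$
Summed over all rounds, this is at most $12\Lambda$. By Markov's inequality, with probability at least $7/8$ the total price is at most $96\Lambda$. Barring negligible events, every round then has $|R|\le97\Lambda$. This completes the proof of Lemma 2. ∎

## 5 Counting the Models of Each Top-$k$ Value

The algorithm of Section 3 may reach one model along several paths, so it does not count models. For integers, we can make the path unique.

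**Theorem 2.** *Let $C$ be a smooth d-DNNF circuit whose proof trees have at most $h\ge1$ nodes labelled $\vee$. Let $\nu$ take values of magnitude at most $M$ in $(\mathbb Z,+,<)$. The number of models having each top-$k$ value can be computed deterministically in total time $|C|\cdot k\cdot h\cdot\mathrm{poly}(|X|,\log M)$.*

One can always take $h=|C|$. When every $\vee$ node is a decision on a variable, one can take $h=|X|$.

**An algorithm for the counting problem.** Give the arc from a $\vee$ node $N$ to its child $N_i$ the cost $m(N_i)-m(N)\ge0$. The total cost of a proof tree of $N$ is its value minus $m(N)$. In particular, every node has a proof tree of cost zero.

A *context* of $N$ is a proof tree of $C$ passing through $N$, with the part below $N$ removed. Let $\hat w(N)$ be the least cost of such a context. Let $u$ be the cost of the last top-$k$ value, obtained from Theorem 1.

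The *scale* of a tree is the largest power of two not exceeding its greatest arc cost, or $0$ if all its arcs cost zero. A tree of scale $s$ has cost in $[s,2hs]$. There are $O(\log(|X|M+2))$ scales.

Split each node $N$ into copies $(N,s)$, where $(N,s)$ produces the trees of $N$ of scale $s$. This is possible because the scale of a tree is determined by the scales of its immediate subtrees and by the cost of the chosen arc, if any. A context of $(N,s)$ is *preferred* if, at every $\wedge$ node, the path to $(N,s)$ enters the child of larger scale, with ties going left.

Let $P_{N,s}(\xi)$ count the trees of $(N,s)$ by cost, and let $Q_{N,s}(\xi)$ count its preferred contexts by cost. Thus $Q=1$ at every copy of the root. We compute

- $P_{N,s}$ bottom-up, through degree $u-\hat w(N)-s$;
- $Q_{N,s}$ top-down, through degree $u-s$.

At $\vee$ nodes this requires only shifts and additions. At a $\wedge$ node, the bottom-up pass adds the products $P_{N_0,s_0}P_{N_1,s_1}$ with $\max(s_0,s_1)=s$. The top-down pass adds $Q_{N,s}P_{N_{1-i},s'}$ to $Q_{N_i,s}$, for $s'\le s$ if $i=0$ and for $s'<s$ if $i=1$. We return the sum of $Q_{N,0}$ over the leaves.

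**Correctness and complexity.** Every model has one proof tree, and every proof tree has one preferred path to a leaf. So the result is correct, provided that the truncated polynomials suffice.

Along a $\vee$ arc of cost $c$ from $(N,s)$ to $(N_i,s')$, we have $s'\le s\le s'+c$ and $\hat w(N_i)\le\hat w(N)+c$. Therefore
$$u-\hat w(N)-s-c\le u-\hat w(N_i)-s',\qquad u-s'-c\le u-s,$$
as the two passes require. At a $\wedge$ node, $\hat w(N_i)\le\hat w(N)$ and the children have scales at most $s$. Both passes need their polynomials $P$ only through degree $u-\hat w(N)-s$, which is available.

Each product is wanted through degree $D-s$, where $D=u-\hat w(N)$ in the first pass and $D=u$ in the second. The full product has at most $k$ terms of degree at most $D$. Indeed, adding a cheapest context, or a tree of cost zero, maps these degrees injectively to model costs at most $u$. Moreover, one factor has degree at most $2hs$.

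If $s=0$, that factor is a constant. Otherwise cut it into the degree windows $[is,(i+1)s)$, for $0\le i\le2h$. Multiply window $i$ by the part of the other factor of degree at most $D-(i+1)s$. Every pair of terms of total degree at most $D-s$ is included exactly once, and no resulting degree exceeds $D$.

Thus (R1) is called $2h+1$ times per product, each time with at most $k$ output terms and with coefficients at most $2^{|X|}$. Summing over nodes and pairs of scales proves Theorem 2. ∎

## 6 Top-$k$ Transformation

We return to the original order, in which larger values are better.

**Theorem 3.** *For every $\varepsilon>0$ there are $c>0$ and infinitely many $k$ with the following property. For every $t\ge1$, there are a smooth d-DNNF circuit $C$ of size at most $tk^\varepsilon$ and a value function $\nu$ into $(\mathbb N,+,<)$ such that every DNNF circuit solving $\mathrm{TopTra}_k(\nu,C)$ has size at least $c\,t\,k^2$.*

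The output circuit need not be smooth or deterministic. Taking $t=1$ rules out a size bound $O(|C|^ak^{2-\eta})$ for all constants $a,\eta>0$. Larger $t$ show that $O(|C|k^2)$ is also tight, within a factor $O(k^\varepsilon)$, for large circuits.

The proof uses the exchange property behind rectangle bounds for DNNF (Bova et al. 2016). Its use of cuts in a binary tree follows Hrubeš and Yehudayoff (2016).

**The circuit.** Fix an integer $r>8/\varepsilon$. Let $T$ be the complete binary tree with $40r$ levels, and number its vertices $1,\dots,n$, where $n=2^{40r}-1$. Let $q>n$ be a prime. We let $q$ grow with $r$ fixed.

A *labelling* gives each edge of $T$ a colour in $\mathbb F_q$, and each vertex $v$ a symbol $\sigma_v\in\mathbb F_q$. The *state* of a vertex consists of its symbol and the colours of its incident edges. Introduce a variable for each vertex and each of its at most $q^4$ states. A labelling is encoded by making exactly the $n$ variables of its states true.

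These encodings have a smooth d-DNNF circuit of size $O(q^8)$. For each vertex, and each colour of its parent edge if it has one, take a disjunction over the compatible states. Each disjunct fixes all variables of that vertex and is conjoined with the appropriate nodes for its children. Let $C$ be the selection of $t$ disjoint copies of this circuit.

**The values.** Negative literals have value $0$. A variable of vertex $v$ whose state has symbol $\sigma$ has value
$$\sum_{j=0}^{r-1}(\sigma v^j\bmod q)\,(nq)^j.$$
Adding at most $n$ such numbers produces no carry in base $nq$. So the value contributed by a set $U$ of vertices determines $\sum_{v\in U}\sigma_vv^j\in\mathbb F_q$ for every $j<r$. By the Vandermonde determinant, if $|U|\ge r$, fixing this contribution imposes $r$ independent linear equations on the symbols of $U$.

In particular, each total value is taken by at most a fraction $q^{-r}$ of the labellings. The best $\lfloor q^r/2\rfloor$ values therefore account for at most half of them. There are at most $(nq)^r$ values. Hence some value $\tau$, whose rank $k$ satisfies
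$$q^r/2\le k\le(nq)^r,$$
is taken by at least a fraction $1/(2(nq)^r)$ of the labellings. Call the models of value $\tau$ *critical*. The rank $k$ does not depend on $t$, and $|C|\le tk^\varepsilon$ for large $q$.

**The lower bound.** Let $\partial U$ be the number of edges of $T$ with exactly one endpoint in $U$.

**Lemma 4.** *There is an integer $s$ with $1\le s\le n/3$ such that $\partial U>3r$ whenever $s-r<|U|\le s$.*

*Proof.* The number $|U|$ equals $0$ or $n$, plus a signed sum of the sizes of the subtrees below the cut edges. There are at most $40r$ subtree sizes. Sets with $\partial U\le6r$ therefore have at most
$$2\binom{86r}{6r}\le2(86e/6)^{6r}<2^{36r+1}<\lfloor n/3\rfloor$$
different cardinalities. Choose $s\in[1,n/3]$ different from all of them. A set with $s-r<|U|\le s$ can be extended to size $s$ by adding fewer than $r$ vertices. Each addition changes the cut by at most $3$. ∎

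Let $D$ be a DNNF circuit for the models of value at least $\tau$. At a constant factor in size, we may assume it binary and free of constants. All its models have exactly $n$ true variables, so each of its proof trees mentions every variable.

Fix a proof tree for each critical model. For a node $N$ in it, let $U(N)$ be the set of vertices whose true variable occurs below $N$ in that proof tree. Descend from the root, choosing at each $\wedge$ node a child with the larger set, until reaching a node $N_0$ with $|U(N_0)|\le s$. Its parent $N$ is a $\wedge$ node, with another child $N_1$. Charge the model to $N$.

Write $U_i=U(N_i)$ for $i=0,1$, and let $U_2$ consist of the remaining vertices. Then
$$1\le|U_1|\le|U_0|\le s<|U_0|+|U_1|,\qquad |U_2|\ge n/3\ge r.$$
If $|U_1|<r$, Lemma 4 applies to $U_0$. Hence
$$\text{either all three parts have at least }r\text{ vertices, or }\partial U_0>3r.\tag{5}$$

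Consider two models charged to $N$. By decomposability, exchanging their subtrees at one child of $N$ gives two more proof trees of $D$. Both must encode labellings in a single copy. So the two models use the same copy, have the same vertex set below that child, and agree on the colours of the edges leaving this set.

Both hybrids have value at least $\tau$, and their values sum to $2\tau$. So the two models also receive the same contribution from that child. This holds for both children, and then for $U_2$, because both totals equal $\tau$.

Thus all models charged to $N$ share their copy, their partition, their three contributions, and their colours on the edges leaving $U_0$. In the first case of (5), this imposes $3r$ independent equations on the symbols. In the second, it fixes more than $3r$ colours. Either way, $N$ is charged by at most a fraction $q^{-3r}$ of the labellings of one copy. The number of nodes of $D$ is therefore at least
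$$\frac{t\,q^{3r}}{2(nq)^r}=\frac{t\,q^{2r}}{2n^r}\ge\frac{t\,k^2}{2n^{3r}}.$$
Since $n$ and $r$ depend only on $\varepsilon$, this proves Theorem 3. ∎

## 7 Discussion

The proof of Theorem 1 uses only that the value sets are built by unions and sumsets. It therefore applies to smooth DNNF circuits without determinism. It also gives the $k$ best distinct objective values of any acyclic $(\min,+)$ dynamic program with $s$ operations, in time $\tilde O(sk)$. A fixed number of additive criteria, compared lexicographically, form an ordered group and are covered as well. A circuit that is not smooth must first be smoothed, which may multiply its size by $O(|X|)$.

Monotony alone would not suffice. Take the saturated addition $\min(x+y,T+1)$, with $T$ part of the input. The top two values of a circuit accepting all assignments then decide whether some subset of the weights sums to $T$.

Theorem 1 does not give a near-linear algorithm for top-$k$ convolution of two explicit lists, since writing those lists already takes a circuit of size about $k$. It shows that a circuit can be processed at the total cost that such an algorithm would provide.

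## 8 Conclusion

The two quadratic bounds of Bourhis et al. (2022) behave differently. For smooth circuits and almost strictly monotone semigroups, the top-$k$ values can be found in randomized time $\tilde O(|C|k)$, which is essentially optimal under SETH. For the top-$k$ transformation, the exponent $2$ is necessary.

It remains open whether Theorem 1 can be derandomized for abstract semigroups, and whether the factor $h$ in Theorem 2 can be removed. The algorithms have not been evaluated experimentally.
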